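# Efficient Inference with Accurate Machine-Learned Proxies: Optimal Instruments for Continuous Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine-learned proxy is often validated on a sample that lacks the downstream variables, so the dependence between its error and those variables is unknown. We determine how precisely a coefficient can then be learned. The setting is a smooth conditional moment model with a continuous latent variable, and a proxy error whose scale tends to zero and whose standardized moments are bounded. A plug-in instrumental-variables estimator, corrected by one optimal transport problem, gives asymptotically valid one-sided confidence bounds. Suppose further that proxy error and sampling error have the same order, that the validation sample is relatively small, and that the latent variable has a regular density. We derive the exact pointwise efficiency bound and show that the procedure approaches it. For bounded linear regressions with discrete controls and nondegenerate errors, the same variational problem gives the sharp bounds to first order. We solve it in closed form for the homoskedastic regression on one regressor. If the two errors in that regression are jointly independent of the regressor and not comonotone, least squares is efficient only when the regressor is Gaussian.

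**Keywords:** machine-learned proxies, incomplete validation, efficiency bounds, optimal instruments, subvector inference, total variation.

## Introduction

Pollution exposure, newspaper slant and political risk now reach the econometrician as the output of a prediction algorithm. The accuracy of the algorithm is usually documented on a validation sample collected by someone else. That sample records the target $Z$ and the proxy $\hat Z$, but not the variables $W$ of the downstream study. It shows how large the errors are and leaves open which units receive them.

Li (2026) treats this as a data combination problem. For a given finite list of moment conditions, that paper characterizes the sharp identified set by optimal transport and tests the full parameter vector. Its April version names sharp inference on individual coefficients as a main open problem. There is also a prior question. The regression examples in Li (2026) assume a *conditional* mean restriction and then use only the least-squares moments. Other instruments are equally valid and may be much less sensitive to proxy error. What is the best that can be done?

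We answer this question for continuous $Z$ and accurate proxies. Let $n$ be the downstream sample size and $\sigma$ the root mean squared error of the proxy. An instrument $a$ has standard error $\|a\|/\sqrt n$. It also requires an allowance $\sigma\Gamma(a)$ for the least favorable assignment of the validated errors to units. Here $\Gamma(a)$ is a transport problem between those errors and the gradient of the instrumented moment. Our main result is that, under regularity conditions and when $\sqrt n\sigma\to\kappa$, the efficiency bound for a one-sided confidence interval is
$$\inf_a\ \{\zeta\|a\|+\kappa\Gamma(a)\},$$
where $\zeta$ is a sum of two normal quantiles. No valid procedure does better, however it uses the two samples. At $\kappa=0$ this is the problem solved by Chamberlain (1987). In a class of bounded regressions, we also show that the second term alone gives the sharp bounds to first order.

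For a regression on one variable, $\Gamma$ is a weighted total variation. Under homoskedasticity the optimal instrument is the slope of an explicit convex minorant. The infimum of $\Gamma$ can be taken over the two-group estimators of Wald (1940), and it can be an arbitrarily small fraction of the least-squares allowance.

The difficulty is the lower bound. A least favorable assignment of errors is generally rough in $Z$, and it restores the conditional moment restriction only in a weak, first-order sense. We need distributions that satisfy the restriction exactly and reproduce both samples. The key observation is that a reassignment which is invisible in both samples stays invisible when it is translated in $Z$. Averaging its translates turns the weak solution into a strong one.

Two literatures are closest. The first studies optimal inference under bounded bias. The trade-off between bias and standard error, and the quantile criterion we use, come from Donoho (1994) and Armstrong and Kolesár (2018, 2021); see also Bonhomme and Weidner (2022). With finitely many unconditional moments, our formula has the form obtained by Armstrong and Kolesár (2021) for a postulated convex set of biases. Here that set is derived from the sampling scheme. Moreover, when instruments depend on $Z$, the bias involves their derivatives and is unbounded on the space of square-integrable instruments. Small-error expansions appear in Chesher (1991), and gradient formulas for Wasserstein sensitivity in Bartl et al. (2021). Battaglia et al. (2025) study generated variables when measurement and sampling error are comparable.

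The second literature concerns partial identification. Cross and Manski (2002) bound regressions on a discrete variable observed in another sample. D'Haultfœuille, Gaillac and Maurel (2025) treat partially linear models in which the shared variables enter the regression. Our shared variable is an endogenous proxy that is excluded from it. Fan et al. (2025), and both the April and December versions of Li (2026), work with finitely many unconditional moments. Meza (2026) takes a distributionally robust approach to imperfect measurement, and Chen, Rambachan and Tamer (2026) bound projections on a latent binary label. We know of no earlier efficiency bound for conditional moment models with incomplete validation.

Section 1 sets up the model. Sections 2 and 3 treat identification and inference. Section 4 computes optimal instruments, Section 5 gives a result for errors of fixed size, and Section 6 concludes. Proofs are in the Appendix.

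**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm, $\Phi$ for the standard normal distribution function, and $\overset d=$ for equality in law. The constant $K$ may change from line to line.

## 1. Analytical Framework and Examples

The latent vector $Z$ takes values in $\mathbb R^d$. The downstream vector $W$ takes values in a closed Euclidean set and has a subvector $C$. The model is
$$\mathbb E[\rho(W,Z;\theta_0)\mid V]=0,\qquad\text{where either } V=(Z,C)\ \text{ or }\ V=C. \tag{1}$$
The residual $\rho$ may be a vector. The target is $e^\top\theta_0$ for a given $e\neq0$ in $\mathbb R^{d_\theta}$. We observe $n$ i.i.d. draws of $(W,\hat Z)$ and, independently, $n_v$ i.i.d. draws of $(Z,\hat Z)$ from the same population.

Fix a reference law $P$ for $(W,Z,U)$ with $\mathbb E|U|^2=1$. Let $H_\sigma$ be the law of $(W,Z,\hat Z)$ when
$$\hat Z=Z+\sigma U .$$
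The error $U$ may have nonzero mean and may depend on $Z$ and on $W$. Unless indicated otherwise, expectations are under $P$ and $\rho$ is evaluated at $\theta_0$. Put $\Sigma(V)=\mathbb E[\rho\rho^\top\mid V]$ and $J(V)=\mathbb E[\partial_\theta\rho\mid V]$.

**Assumption 1** (Smooth moments).

(i) For some $q\ge1$ and all $\theta$ near $\theta_0$, the functions $\rho$, $\partial_z\rho$ and $\partial_\theta\rho$ are jointly continuous and bounded by $K(1+|w|+|z|)^q$.

(ii) $P$ satisfies (1), $C$ is bounded, and $W,Z,U$ have moments of order $4q$. If $V=C$, then $\mathbb E[(|W|+|Z|)^{4q}\mid C]$ is bounded.

(iii) $\mathbb E[|\rho|^4\mid V]$ and $\Sigma(V)^{-1}$ are bounded, and $\mathbb E[J^\top J]$ is nonsingular.

The next assumption is used only for sharpness and efficiency. Coverage does not require it.

**Assumption 2** (Regular density). We can write $W=\omega(\xi,Z)$ for a random vector $\xi$ that includes $C$, so that the following hold.

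(i) $(\xi,U,Z)$ has a density $p$ with respect to the product of a $\sigma$-finite measure in $(\xi,u)$ and Lebesgue measure in $z$. There is an open ball $\mathbb B$ and, for each $R$, a constant $L_R\ge0$ such that
$$p(\xi,u,(1-\eta)z+\eta s)\ge\exp(-L_R\eta)\,p(\xi,u,z)\qquad\text{for } |z|\le R,\ s\in\mathbb B,\ \eta\in[0,\tfrac12].$$

(ii) The function $\varrho(\xi,z,z';\theta)=\rho(\omega(\xi,z),z';\theta)$ is continuously differentiable in $(z,z',\theta)$. For $|z|,|z'|\le R$ and $\theta$ near $\theta_0$, it and its derivatives are bounded by $K_R\bar b(\xi)$, where $\mathbb E[\bar b(\xi)^2\mid V]$ is bounded.

Part (i) holds if $\log p$ is locally Lipschitz in $z$, uniformly in $(\xi,u)$. It is preserved when $p$ is multiplied by a log-concave density in $z$, so bounded convex supports are allowed.

Let $\mathcal A$ be the set of instruments $a(v)$ that are bounded and have a bounded continuous derivative. Define
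$$\mathcal A_e=\{a\in\mathcal A:\mathbb E[a^\top J]=-e^\top\},\qquad \|a\|^2=\mathbb E[(a^\top\rho)^2],\qquad g_a=\nabla_z\{a(V)^\top\rho(W,Z;\theta_0)\},$$
where the gradient holds $W$ fixed. Since $\mathcal A$ is dense in $L^2$, the map $a\mapsto\mathbb E[J^\top a]$ takes $\mathcal A$ onto $\mathbb R^{d_\theta}$.

**Definition 1** (Transport allowance). A random vector $U'$, defined jointly with the other variables, is *admissible* if $(Z,U')\overset d=(Z,U)$. Set
$$\Gamma(a)=\sup_{U'\text{ admissible}}\mathbb E[g_a^\top(U'-U)].$$

The functional $\Gamma$ is finite, nonnegative and sublinear on $\mathcal A$.

**Example 1** (Proxy as a regressor). Let $Y=m(Z,C;\theta_0)+\varepsilon$ with $\mathbb E[\varepsilon\mid Z,C]=0$. Take $W=(Y,C)$, $V=(Z,C)$ and $\xi=(\varepsilon,C)$. For a binary outcome one can take $\xi=W$ instead.

**Example 2** (Proxy as a dependent variable). Let $\mathbb E[Z\mid C]=m(C;\theta_0)$, as in the pollution example of Li (2026). Take $\xi=W=V=C$.

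**Example 3** (Unconditional moments). If $V=C$ is constant, (1) is the moment model of Li (2026).

## 2. Identification with Validation Data

**Definition 2** (Identified set). $\Theta_I(\sigma)$ is the set of $\theta$ at which (1) holds under some law of $(W,Z,\hat Z)$ whose marginals on $(W,\hat Z)$ and $(Z,\hat Z)$ are those of $H_\sigma$.

**Assumption 3** (Bounded linear regression).

(i) Example 1 holds with $m=x(Z,C)^\top\theta$ and $\xi=(\varepsilon,C)$. The control $C$ takes finitely many values, and $x$ includes an indicator for each.

(ii) $\varepsilon$ and $U$ are bounded, and $Z$ lies in a bounded open convex set $\Omega$.

(iii) There is a ball $\mathbb B_1$ and, for each value $c$, a measure $\nu_c$ with at least two support points, such that
$$P(d\varepsilon,du,dz,\,C=c)\ge\nu_c(d\varepsilon)\,du\,dz\quad\text{on }\mathbb R\times\mathbb B_1\times\Omega.$$

Part (iii) asks that some fraction of the population, however small, have a continuous proxy error and an independent, nondegenerate regression error.

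**Theorem 1** (Sharp bounds). *Under Assumptions 1–3, as $\sigma\to0$,*
$$\inf_{\theta\in\Theta_I(\sigma)}e^\top\theta=e^\top\theta_0-\sigma\mathscr E_\infty+o(\sigma),\qquad\text{where }\ \mathscr E_\infty=\inf_{a\in\mathcal A_e}\Gamma(a).$$

The upper endpoint follows on replacing $e$ by $-e$. A Taylor expansion shows that each fixed instrument gives an outer bound. The substance of the theorem is that nothing more is available, even from instruments that oscillate at the scale of the proxy error, for which that expansion fails.

## 3. Inference with Validation Data

Fix positive numbers $\sigma_n\to0$, and put $\delta_n=n^{-1/2}+\sigma_n$.

**Definition 3** (Validity). A sequence $H_n$ of laws of $(W,Z,\hat Z)$ is *local to $P$* if, with $U=(\hat Z-Z)/\sigma_n$:

(i) $H_n$ satisfies (1) at some $\theta_n=\theta_0+O(\delta_n)$;

(ii) the moments of order $4q$ of $W,Z,U$ are bounded;

(iii) the laws of $(W,Z)$ and of $(Z,U)$ converge weakly to their laws under $P$.

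A statistic $\hat L$ is a *valid lower bound* if $\liminf_n\mathbb P_{H_n}(\hat L\le e^\top\theta_n)\ge1-\alpha$ along every such sequence.

The dependence between $U$ and $W$ is unrestricted and may change with $n$.

### 3.1. Instrumental variables with a transport correction

Choose a number $\lambda>0$ and a matrix $A(v)$ with $d_\theta$ columns in $\mathcal A$, such that $M=\mathbb E[A^\top J]$ is nonsingular. The effective instrument is $a=-A(M^{-1})^\top e\in\mathcal A_e$. Every $a\in\mathcal A_e$ arises in this way, by taking it as the first column of $A$. Write $\hat V$ for $V$ with $\hat Z$ in place of $Z$.

**Step 1.** Compute a preliminary estimator with $\tilde\theta-\theta_n=O_p(\delta_n)$ along local sequences. In a regression that is linear in $(Z,C)$, plug-in least squares qualifies.

**Step 2.** Let $\hat M$ be the downstream average of $A(\hat V_i)^\top\partial_\theta\rho(W_i,\hat Z_i;\tilde\theta)$, and let $\hat a=-A(\hat M^{-1})^\top e$. Compute
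$$\hat\vartheta=e^\top\tilde\theta+\frac1n\sum_i\hat a(\hat V_i)^\top\rho(W_i,\hat Z_i;\tilde\theta).$$
Let $\hat s^2$ be the mean square of the summands, and let $\hat g_i$ be the gradient of the $i$th summand in $\hat Z_i$.

**Step 3.** Denote the validation data by $(Z_j,\hat Z'_j)$ and their root mean squared error by $\hat\sigma$. Maximizing over couplings $\pi$ of the two empirical distributions, compute
$$\hat B=\frac{\hat\sigma}{\lambda}+\max_\pi\sum_{i,j}\pi_{ij}\Big\{\hat g_i^\top(\hat Z_j'-Z_j)-\lambda\hat\sigma\min(1,|\hat Z_i-\hat Z_j'|)\Big\}.$$

**Step 4.** Report $\hat L=\hat\vartheta-\hat B-\Phi^{-1}(1-\alpha)\,\hat s/\sqrt n$.

Step 3 replaces exact matching by a penalty, as in Li (2026) and Lin et al. (2025). The transport problem is solved once, and there is no search over $\theta$.

**Theorem 2** (Coverage and length). *Suppose Assumption 1 holds and $n_v\to\infty$. Then $\hat L$ is a valid lower bound. Under $H_{\sigma_n}$,*
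$$e^\top\theta_0-\hat L=\frac{\|a\|}{\sqrt n}\{\Phi^{-1}(1-\alpha)-G_n\}+\sigma_n\Gamma_\lambda(a)+o_p(\delta_n),$$
*where $G_n$ converges in law to $N(0,1)$, and the constants $\Gamma_\lambda(a)$ decrease to $\Gamma(a)$ as $\lambda\to\infty$.*

No rate is imposed on $\sigma_n$ or on $n_v$.

### 3.2. The efficiency bound

Fix $\gamma\in(\alpha,1)$, let $\zeta=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\gamma)>0$, and define
$$\mathscr E(\kappa)=\inf_{a\in\mathcal A_e}\{\zeta\|a\|+\kappa\Gamma(a)\}. \tag{2}$$
Let $q_n(\hat L)$ be the $\gamma$-quantile of the excess length $\sqrt n(e^\top\theta_0-\hat L)$ under $H_{\sigma_n}$.

**Theorem 3** (Efficiency). *Suppose Assumptions 1 and 2 hold, $\sqrt n\sigma_n\to\kappa\in(0,\infty)$, $n_v\to\infty$ and $n_v/n\to0$. Every valid lower bound satisfies*
$$\liminf_n q_n(\hat L)\ge\mathscr E(\kappa).$$
*For every $\epsilon>0$, some choice of $(A,\lambda)$ in Section 3.1 gives $\lim_nq_n(\hat L)\le\mathscr E(\kappa)+\epsilon$.*

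***Remark 1.*** The bound does not depend on $n_v$. If the validation sample contained $W$, one could estimate $\mathbb E[g_a^\top U]$ and remove the second term of (2). Thus $\mathscr E(\kappa)-\mathscr E(0)$ is the cost of the missing $W$, and additional labels in this regime do not reduce it.

***Remark 2.*** The bound is a pointwise envelope. The best instrument depends on $\gamma$, $\kappa$ and $P$, including the true dependence between $U$ and $W$. A natural choice directs power at the case in which $U$ and $W$ are independent given $Z$. Then $\Gamma$ depends only on the laws of $(W,Z)$ and $(Z,U)$. By Theorem 2, a wrong guess affects length but not coverage.

***Remark 3.*** Suppose instead that $\sqrt n\sigma_n\to\infty$ and that Assumption 3 also holds. Observationally equivalent laws form local sequences. By Theorem 1, any valid bound therefore has excess length at least $\sigma_n(\mathscr E_\infty-o(1))$ with asymptotic probability at least $1-\alpha$. By Theorem 2, the procedure above comes arbitrarily close to this constant as well.

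## 4. Optimal Instruments in Linear Regression

Consider the slope in $Y=\theta_1+\theta_2Z+\varepsilon$, with scalar $Z$ and $\mathbb E[\varepsilon\mid Z]=0$. Let $Z$ have mean $\mu$, distribution function $F$, and a density $f$ that is positive and continuous on an open interval and zero elsewhere. Its Stein kernel (Stein 1986) is
$$\tau(z)=\mathbb E[(Z-\mu)1\{Z>z\}]/f(z),\qquad\text{with }\ \mathbb E\tau(Z)=\operatorname{Var}Z .$$

Let $k(z)\ge0$ be the covariance of $\varepsilon$ and $U$ given $Z=z$ under their comonotone coupling, minus their actual conditional covariance. Define $k_-(z)$ in the same way with $-U$ in place of $U$. Here $g_a=\varepsilon a'(Z)-\theta_2a(Z)$. The second term is a function of $Z$, so it contributes nothing to $\Gamma$. The rearrangement inequality, applied conditionally on $Z$, gives
$$\Gamma(a)=\mathbb E\big[k(Z)\max(a'(Z),0)+k_-(Z)\max(-a'(Z),0)\big]. \tag{3}$$

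So (2) is a weighted version of total variation denoising (Rudin, Osher and Fatemi 1992). We solve it by a taut-string construction of the kind used by Mammen and van de Geer (1997). Define
$$\Lambda(u)=\int_0^u(F^{-1}(v)-\mu)\,dv,\qquad I(u)=(kf)(F^{-1}(u))\ \text{ for }0<u<1,\qquad I(0)=I(1)=0 .$$
For $t\ge0$, let $\Lambda_t$ be the greatest convex minorant of $\Lambda+tI$ on $[0,1]$, and put $a_t=\Lambda_t'\circ F$.

**Theorem 4** (Closed form). *Suppose Assumption 1 holds, $\operatorname{Var}(\varepsilon\mid Z)=s_\varepsilon^2$ is constant, and $k$ is continuous. Let $\kappa>0$.*

*(i) The equation $\zeta s_\varepsilon t=\kappa\|a_t\|_2$ has a unique solution $t>0$, and $\mathscr E(\kappa)=\kappa/t$. Normalized smooth approximations of $a_t$ approach this value.*

*(ii) $\mathscr E_\infty=\inf_z k(z)/\tau(z)$. The value $k(z)/\tau(z)$ is the limiting allowance of smoothed, normalized versions of the two-group instrument $1\{Z>z\}$.*

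*(iii) $\mathscr E(\kappa)$ is at most the least-squares value*
$$\frac{\zeta s_\varepsilon}{\sqrt{\operatorname{Var}Z}}+\kappa\,\frac{\mathbb Ek(Z)}{\mathbb E\tau(Z)}, \tag{4}$$
*with equality if and only if $k/\tau$ is constant. If $k$ is a positive constant, equality holds if and only if $Z$ is Gaussian.*

The least-squares moments thus give a ratio of averages, while the conditional restriction gives the smallest ratio. Expression (4) is also the value of (2) for the model that imposes only the least-squares moments. Where Theorem 3 applies to that model, no procedure valid for it can improve on (4).

The function $k$ is a positive constant when $(\varepsilon,U)$ is independent of $Z$ and not comonotone. The following cases are then obtained directly from Theorem 4.

| Law of $Z$ | Optimal instrument, up to scale | $\mathscr E_\infty$ relative to least squares |
|---|---|---|
| Standard normal | $z$ | $1$ |
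| Uniform on $[-1,1]$ | $z$ clipped at $\pm(1-\sqrt{2tk})$ | $2/3$ |
| Standard Laplace | $\operatorname{sign}(z)\max(\lvert z\rvert-tk,0)$ | $0$ |

In the uniform case, the instrument moves from least squares to Wald's median split as $\kappa$ grows. In the Laplace case it discards the middle of the sample, as Bartlett (1949) did. There $\mathscr E(\kappa)\sim k\kappa/(2\log\kappa)$, against $k\kappa/2$ for least squares. A trough in the density also helps, because few units can be moved across it. For an equal mixture of $N(-2,1)$ and $N(2,1)$, splitting at zero needs about 27% of the least-squares allowance.

## 5. Extension

The Laplace case suggests that heavy tails can overcome proxy error altogether. The next result confirms this without any small-error approximation. Call $T$ sub-Gaussian if $\mathbb E\exp(\epsilon|T|^2)<\infty$ for some $\epsilon>0$.

**Proposition 1.** *Let $\mathbb E[Y\mid Z,C]=\beta_0^\top Z+\phi_0^\top C$ with $C$ bounded. Suppose that the regression error and $\hat Z-Z$ are sub-Gaussian, and that $h^\top Z$ is not sub-Gaussian for any $h\ne0$. Then the laws of $(Y,C,\hat Z)$ and $(Z,\hat Z)$ point identify $\beta_0$.*

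This is identification from the tails, in the spirit of tail conditions in D'Haultfœuille, Gaillac and Maurel (2025). Together with Theorem 4(iii), it parallels the special role of the Gaussian regressor in Reiersøl (1950), although the errors here need not be classical.

## 6. Discussion

With an accurate proxy, a bias-corrected instrumental-variables estimator can be made efficient, and the important choice is the instrument. Bounds that are sharp for a given list of moments can be far from sharp for the model that produced the list. As with any use of optimal instruments, the gain depends on the conditional restriction being correct.

Three limits should be kept in mind. First, the efficiency result concerns one-sided bounds at a given reference law. Two such bounds form a valid two-sided interval, but we do not claim that it is the shortest. Second, the inference results require $\sigma_n\to0$. Third, the bound on standardized moments excludes rare large errors, and hence misclassified discrete labels. Those resemble the contamination neighborhoods of Rieder (1994) and call for a different allowance.

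## Appendix A. Two Lemmas

Assumptions 1 and 2 hold throughout this section. Fix a smooth probability density $\varphi$ with compact support in $\mathbb B$. Let $\chi:\mathbb R^d\to[0,1]$ be continuously differentiable and vanish for $|z|>R$. For $\eta\in(0,\frac12]$, put
$$T_sz=(1-\eta)z+\eta s,\qquad \pi_\eta=(1-\eta)^{d+1}\exp(-L_R\eta).$$
Let $\Psi\ge0$ be measurable, and let $s\in\mathbb B$, possibly depending on $U$. Assumption 2(i) and a change of variables in $z$ give
$$\pi_\eta\,\mathbb E[1\{|Z|\le R\}\Psi(\xi,U,T_sZ)]\le(1-\eta)\,\mathbb E\Psi(\xi,U,Z). \tag{5}$$

Write $g_a(\xi,z)$ for $g_a$ evaluated at $(\omega(\xi,z),z)$, and define
$$N_\eta a=\chi(Z)\int g_a(\xi,T_sZ)\varphi(s)\,ds .$$

Let $E_m=\{|U|\le m,\ \bar b(\xi)\le m\}$. Call an admissible $U'$ *truncated* if $U'=U$ outside some $E_m$. Then $U'$ and $U$ have the same law on $E_m$, so $|U'|\le m$ there. Given such a $U'$, draw $S\sim\varphi$ independently, and put $\bar Z=T_SZ$ and $\bar W=\omega(\xi,\bar Z-\sigma U)$. Define a signed measure in $(w,z,\hat z)$ by
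$$\int\Psi\,d\Delta_\sigma=\pi_\eta\,\mathbb E\Big[\chi(Z)1_{E_m}\big\{\Psi(\bar W,\bar Z-\sigma U',\bar Z)-\Psi(\bar W,\bar Z-\sigma U,\bar Z)\big\}\Big]. \tag{6}$$

**Lemma 1** (Invisible reassignments). *Fix $\chi$, $\eta$ and a truncated $U'$. The following hold for small $\sigma$.*

*(i) $\Delta_\sigma$ has zero marginals on $(w,\hat z)$ and on $(z,\hat z)$.*

*(ii) $\Delta_\sigma\ge-(1-\eta)H_\sigma$.*

*(iii) For $\theta$ near $\theta_0$, there are uniformly bounded functions $r_{\sigma,\theta}(V)$ such that, for all bounded measurable $a$,*
$$\int a(v)^\top\rho(w,z;\theta)\,d\Delta_\sigma=\sigma\,\mathbb E[a^\top r_{\sigma,\theta}].$$
*As $(\sigma,\theta)\to(0,\theta_0)$, we have $r_{\sigma,\theta}\to-r$ in $L^2$, where*
$$\mathbb E[a^\top r]=\pi_\eta\,\mathbb E[(N_\eta a)^\top(U'-U)]\qquad\text{for }a\in\mathcal A. \tag{7}$$
*Under Assumption 3, the convergence holds in $L^\infty$.*

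*Proof.* (i) The two terms of (6) share $(\bar W,\bar Z)$. For the second marginal, the indicator can be dropped because $U'=U$ outside $E_m$. Then use $(S,Z,U')\overset d=(S,Z,U)$.

(ii) We have $\bar Z-\sigma U=T_{S-\sigma U/\eta}Z$, and $S-\sigma U/\eta\in\mathbb B$ on $E_m$ for small $\sigma$. Apply (5) to the negative term of (6), conditionally on $S$.

(iii) Let $\varphi_Z$ be the density of $\bar Z$ given $Z$. It is smooth, with bounds that do not depend on $Z$. Substitute $y=\bar Z-\sigma U'$ in the first term of (6) and $y=\bar Z-\sigma U$ in the second. The integral in (iii) becomes
$$\sigma\pi_\eta\,\mathbb E\Big[\chi(Z)1_{E_m}\int a(y,C)^\top D(y)\,dy\Big],$$
where the argument $y$ of $a$ is omitted if $V=C$, and
$$D(y)=\sigma^{-1}\big\{\varphi_Z(y+\sigma U')\,\varrho(\xi,y+\sigma(U'-U),y;\theta)-\varphi_Z(y+\sigma U)\,\varrho(\xi,y,y;\theta)\big\}.$$
On $E_m\cap\{|Z|\le R\}$, the function $D$ is uniformly bounded and converges pointwise as $(\sigma,\theta)\to(0,\theta_0)$. It vanishes unless $y=T_sZ$ for some $s\in\mathbb B$.

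By (5), the integral is therefore at most $\sigma K\,\mathbb E|a(V)|$ in absolute value. This gives the uniformly bounded density $r_{\sigma,\theta}$. The Cauchy–Schwarz inequality, (5) and dominated convergence show that it converges in $L^2$. Under Assumption 3 all arguments range over compact sets, so $D$ converges uniformly and the density converges in $L^\infty$. For $a\in\mathcal A$, the mean value theorem applied directly to (6) identifies the limit as in (7). ∎

Let $\mathcal R$ be the convex hull of the functions $r$ in (7), as $\chi$, $\eta$ and the truncated $U'$ vary. It contains zero. For any square-integrable $a(V)$, put
$$\bar\Gamma(a)=\sup_{r\in\mathcal R}\mathbb E[a^\top r].$$

**Lemma 2** (Smooth instruments suffice). *For every square-integrable $a(V)$, there are $a_j\in\mathcal A$ with $\|a_j-a\|\to0$ and $\limsup_j\Gamma(a_j)\le\bar\Gamma(a)$.*

*Proof.* The norms $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent by Assumption 1(iii). We may assume $\bar\Gamma(a)<\infty$.

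**Step 1.** Every admissible $U'$ is an $L^2$ limit of truncated ones. The laws of $(Z,U')$ and $(Z,U)$, restricted to $E_m$, have the same $Z$-marginal and differ by at most $P(E_m^c)$ in total variation. On $E_m$, turn the first into the second by a maximal coupling given $Z$. Outside $E_m$, use $U$. The resulting $U_m'$ is truncated and equals $U'$ with probability tending to one. All these vectors have the law of $U$, so $U_m'\to U'$ in $L^2$.

**Step 2.** Suppose $V=(Z,C)$. We use the commutator argument of Friedrichs (1944). For $a\in\mathcal A$, put
$$a^\eta(z,c)=\int a(T_sz,c)\varphi(s)\,ds,\qquad Q_\eta a=g_{\chi a^\eta}-(1-\eta)N_\eta a .$$
Let $\rho_0(z)$ and $\rho_1(z)$ denote $\varrho$ and $\partial_{z'}\varrho$ at $(\xi,z,z;\theta_0)$. Suppressing $C$,
$$\begin{aligned}Q_\eta a={}&\nabla\chi(Z)\,a^\eta(Z)^\top\rho_0(Z)+\chi(Z)\int\{\rho_1(Z)-(1-\eta)\rho_1(T_sZ)\}^\top a(T_sZ)\varphi(s)\,ds\\&+(1-\eta)\chi(Z)\int\partial_za(T_sZ)^\top\{\rho_0(Z)-\rho_0(T_sZ)\}\varphi(s)\,ds .\end{aligned}$$
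In the last term, write $\partial_za(T_sZ)=\eta^{-1}\partial_s[a(T_sZ)]$ and integrate by parts. The $s$-derivative of $\{\rho_0(Z)-\rho_0(T_sZ)\}\varphi(s)$ is at most $K\eta\bar b(\xi)$. Hence
$$|Q_\eta a|\le K\bar b(\xi)\,1\{|Z|\le R\}\int_{\mathbb B}|a(T_sZ,C)|\,ds, \tag{8}$$
with $K$ independent of $\eta$. The same integration by parts gives (8) for $N_\eta a$, with $K/\eta$ in place of $K$.

By (5) and Assumption 2(ii), the maps $N_\eta$, $Q_\eta$ and $a\mapsto\chi a^\eta$ extend to bounded operators on $L^2$. The last two are bounded uniformly in $\eta$. For $a\in\mathcal A$, dominated convergence gives, as $\eta\to0$,
$$\chi a^\eta\to\chi a\quad\text{and}\quad Q_\eta a\to\nabla\chi\,a^\top\rho\quad\text{in }L^2. \tag{9}$$
By uniform boundedness and density, (9) holds for every square-integrable $a$.

**Step 3.** Identity (7) extends to $L^2$ by continuity. With Step 1, this gives
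$$\pi_\eta\,\mathbb E[(N_\eta a)^\top(U'-U)]\le\bar\Gamma(a)\quad\text{for every admissible }U'. \tag{10}$$
Since $\|U'-U\|_2\le2$, every $\tilde a\in\mathcal A$ satisfies
$$\Gamma(\chi\tilde a^\eta)\le\frac{1-\eta}{\pi_\eta}\bar\Gamma(a)+2\|N_\eta(\tilde a-a)\|_2+2\|Q_\eta\tilde a\|_2 .$$
Let $\tilde a\to a$, then $\eta\to0$, and then $\chi\to1$ with $\sup|\nabla\chi|\to0$. By (9), a diagonal sequence of the instruments $\chi\tilde a^\eta\in\mathcal A$ has the required properties.

**Step 4.** Suppose $V=C$. Then $g_a=\rho_1(Z)^\top a(C)$. Both $a\mapsto g_a$ and $N_\eta$ are bounded on $L^2$, by Assumptions 1(ii) and 2(ii). So $\Gamma$ extends continuously to $L^2$, and (10) holds. Dominated convergence gives $N_\eta a\to\chi g_a$ as $\eta\to0$. Letting $\chi\to1$ yields $\Gamma(a)\le\bar\Gamma(a)$, and any approximating sequence in $\mathcal A$ will do. ∎

## Appendix B. Proof for Theorem 1

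Here $J=-x^\top$, so $a\in\mathcal A_e$ means $\mathbb E[ax]=e$.

**Step 1: the outer bound.** Let $\theta_\sigma\in\Theta_I(\sigma)$. Glue a law that rationalizes it to $H_\sigma$ along $(W,\hat Z)$. This produces a second latent value $Z'=\hat Z-\sigma U'$ with $(\hat Z,U')\overset d=(\hat Z,U)$. For $a\in\mathcal A$, the two moment restrictions and boundedness give
$$\mathbb E[a(Z',C)x(Z',C)^\top](\theta_\sigma-\theta_0)=\mathbb E[a(Z',C)\rho(W,Z';\theta_0)]=-\sigma\,\mathbb E[g_a^\top(U'-U)]+o(\sigma).$$
Using $d_\theta$ instruments with a nonsingular matrix shows that $\theta_\sigma-\theta_0=O(\sigma)$. In any weak limit point of the joint law as $\sigma\to0$, the vector $U'$ is admissible. Hence $\limsup e^\top(\theta_0-\theta_\sigma)/\sigma\le\Gamma(a)$ for every $a\in\mathcal A_e$.

**Step 2: a weak solution.** The function $v\mapsto\inf\{\Gamma(a):a\in\mathcal A,\ \mathbb E[ax]=v\}$ is finite and sublinear. Let $-h$ be a subgradient at $e$. Then $e^\top h=-\mathscr E_\infty$, and $-\mathbb E[ax^\top]h\le\Gamma(a)$ for all $a\in\mathcal A$.

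The joint laws of $(\xi,Z,U,U')$ with $U'$ admissible form a weakly compact convex set. Separation in finite dimensions and the finite intersection property therefore give one admissible $U'$ such that
$$\mathbb E[g_a^\top(U'-U)]=-\mathbb E[ax^\top]h\qquad\text{for all }a\in\mathcal A. \tag{11}$$

**Step 3: smoothing.** We may take $\bar b$ constant, so this $U'$ is truncated. Take $\chi=1$ on $\Omega$, and write $r_\eta$ for the function in (7). By (11),
$$\frac{1-\eta}{\pi_\eta}\,\mathbb E[ar_\eta]=-\mathbb E[a^\eta x^\top]h-\mathbb E[(Q_\eta a)^\top(U'-U)].$$
By (5) and (8), the right side is at most $K\,\mathbb E|a|$ in absolute value. Together with (9), this shows that the $r_\eta$ are uniformly bounded and converge weak-$*$ to $-x^\top h$.

Fix $\delta\in(0,1)$. Let $\eta\to0$ with $\sigma$, slowly enough that Lemma 1 applies and that $\|r_{\sigma,\theta}+r_\eta\|_\infty\to0$ uniformly over $|\theta-\theta_0|\le(1+|h|)\sigma$. Put $H^1=H_\sigma+(1-\delta)\Delta_\sigma$. For any $\theta_\sigma=\theta_0+\sigma(1-\delta)h+o(\sigma)$,
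$$\int a\,\rho(\cdot\,;\theta_\sigma)\,dH^1=\sigma\,\mathbb E[a\bar r_\sigma], \tag{12}$$
where the functions $\bar r_\sigma$ are uniformly bounded and converge weak-$*$ to zero. In particular, the mean residual in each cell $C=c$ is $o(\sigma)$. We adjust the intercepts by these amounts, so that $\mathbb E[\bar r_\sigma\mid C]=0$.

**Step 4: exchanges.** It remains to remove (12) exactly. Work in one cell $c$. Consider pairs of units $(\varepsilon_i,u_i,z_i)$, $i=1,2$, with $u_i\in\mathbb B_1$, $z_i\in\Omega$ and a common proxy, so that $z_2=z_1+\sigma(u_1-u_2)$. Give the pairs the measure
$$\Pi=\epsilon_0\,\nu_c(d\varepsilon_1)\,\nu_c(d\varepsilon_2)\,du_1\,du_2\,dz_1 .$$
By Assumption 3(iii), the marginal of each unit is at most $P/2$ for a small constant $\epsilon_0$.

Exchange $z_1$ and $z_2$ in a measurable fraction $\iota\in[0,1]$ of the pairs, keeping the outcomes $y_i$ fixed. The resulting signed measure $\Delta^*$ has zero observable marginals and satisfies $\Delta^*\ge-H_\sigma$. For every $\theta$,
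$$\int a\,\rho(\cdot\,;\theta)\,d\Delta^*=\int\iota\,(y_1-y_2)\{a(z_2)-a(z_1)\}\,d\Pi .$$
As $\iota$ varies, these functionals on $L^1(\Omega)$ form a weak-$*$ compact convex set. Its support function is the integral of the positive part of $(y_1-y_2)\{a(z_2)-a(z_1)\}$.

We have $y_1-y_2=\varepsilon_1-\varepsilon_2+O(\sigma)$, and $\nu_c$ is nondegenerate. Let $R_1$ be the radius of $\mathbb B_1$. Under $\Pi$, the density of $(z_1,z_2)$ is at least a constant times $\sigma^{-d}$ on $\{|z_1-z_2|\le R_1\sigma\}\cap\Omega^2$. For small $\sigma$, the support function is therefore at least $\epsilon_1\sigma\,\mathrm{TV}_\sigma(a)$, where $\epsilon_1>0$ and
$$\mathrm{TV}_\sigma(a)=\sigma^{-d-1}\iint_{\Omega^2}1\{|z_1-z_2|\le R_1\sigma\}\,|a(z_1)-a(z_2)|\,dz_1\,dz_2 .$$

**Step 5: the exchanges suffice.** We claim that for small $\sigma$ this convex set contains $a\mapsto-(\sigma/\delta)\mathbb E[a\bar r_\sigma1\{C=c\}]$. This functional is bounded on $L^1(\Omega)$, because $Z$ has a bounded density: average Assumption 2(i) over $s$ at $\eta=\frac12$.

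If the claim fails along a sequence, separation gives $a_\sigma\in L^1(\Omega)$ with
$$|\mathbb E[a_\sigma\bar r_\sigma1\{C=c\}]|>\delta\epsilon_1\mathrm{TV}_\sigma(a_\sigma). \tag{13}$$
Neither side changes when a constant is added, and a constant function cannot satisfy (13). So we may assume $\mathrm{TV}_\sigma(a_\sigma)=1$ and $\int a_\sigma\varphi=0$, where in this step $\varphi$ is any smooth density with compact support in $\Omega$.

We use a compactness estimate of the type in Bourgain, Brezis and Mironescu (2001). For $t\in[\sigma,1]$, let $a^t(z)=\int a((1-t)z+ts)\varphi(s)\,ds$. Divide the segment from $z$ to $(1-t)z+ts$ into $N=\lceil t\operatorname{diam}\Omega/(R_1\sigma)\rceil\le Kt/\sigma$ equal pieces. The map from $(z,s)$ to the endpoints of one piece has Jacobian $(t/N)^d$. Summing over pieces,
$$\|a-a^t\|_{L^1(\Omega)}\le KN(N/t)^d\sigma^{d+1}\mathrm{TV}_\sigma(a)\le Kt\,\mathrm{TV}_\sigma(a).$$

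Taking $t=1$ shows that $a_\sigma$ is bounded in $L^1$. For fixed $t$, the functions $a_\sigma^t$ are then uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, their integrals against $\bar r_\sigma$ tend to zero. So the left side of (13) is at most $Kt+o(1)$ for every $t$, a contradiction.

Choose such exchanges in every cell, and let $\Delta^*$ be their sum. Then $H_\sigma+(1-\delta)\Delta_\sigma+\delta\Delta^*$ is a probability law with the correct marginals, and it satisfies (1) at $\theta_\sigma$. Finally, $e^\top\theta_\sigma=e^\top\theta_0-\sigma(1-\delta)\mathscr E_\infty+o(\sigma)$, and $\delta$ is arbitrary. ∎

## Appendix C. Proof for Theorem 2

Take a local sequence. By tightness, it suffices to consider subsequences along which the law of $(W,Z,U)$ converges weakly to some $P^*$. This limit has the same $(W,Z)$ and $(Z,U)$ marginals as $P$.

Every function averaged below is continuous and grows at most like a polynomial of degree $2q$. The moment bound gives uniform integrability. Sample averages therefore converge in probability to expectations under $P^*$, also when evaluated at consistent estimates and at points between $Z_i$ and $\hat Z_i$. In particular, $\hat M\to M$, $\hat s\to\|a\|$ and $\hat\sigma/\sigma_n\to1$ in probability.

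Expand $A^\top\rho$ around $(Z_i,\theta_n)$ and multiply by $-e^\top\hat M^{-1}$. The term in $\tilde\theta-\theta_n$ cancels, leaving
$$\hat\vartheta-e^\top\theta_n=\frac1n\sum_ia(V_i)^\top\rho(W_i,Z_i;\theta_n)+\sigma_n\mathbb E_{P^*}[g_a^\top U]+o_p(\delta_n).$$
The summands have mean zero under $H_n$. By Lyapunov's theorem, their average is $\|a\|G_n/\sqrt n$ with $G_n$ asymptotically standard normal.

The empirical laws of $(\hat g_i,\hat Z_i)$ and $((\hat Z_j'-Z_j)/\sigma_n,\hat Z_j')$ converge in probability, in quadratic Wasserstein distance, to the laws of $(g_a,Z)$ and $(U,Z)$ under $P$. By gluing and the Cauchy–Schwarz inequality, the transport value in Step 3 is continuous in that distance. Hence $\hat B/\sigma_n$ converges in probability to
$$B_\lambda=\lambda^{-1}+\max\mathbb E[g_a^\top U'-\lambda\min(1,|Z-Z'|)],$$
where the maximum is over couplings with $(Z',U')\overset d=(Z,U)$.

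Let $B$ be the supremum of $\mathbb E[g_a^\top U']$ over admissible $U'$. Taking $Z'=Z$ gives $B_\lambda\ge B+1/\lambda$. Optimal couplings satisfy $\mathbb E\min(1,|Z-Z'|)=O(1/\lambda)$, so their weak limits have $Z'=Z$. Thus $B_\lambda\downarrow B$.

Combining these results,
$$e^\top\theta_n-\hat L=\frac{\|a\|}{\sqrt n}\{\Phi^{-1}(1-\alpha)-G_n+o_p(1)\}+\sigma_n\{B_\lambda-\mathbb E_{P^*}[g_a^\top U]+o_p(1)\}.$$
Since $\mathbb E_{P^*}[g_a^\top U]\le B$, the last bracket is at least $1/\lambda+o_p(1)$. This proves validity. Under $H_{\sigma_n}$ we have $P^*=P$, and the expansion holds with $\Gamma_\lambda(a)=B_\lambda-\mathbb E[g_a^\top U]$. ∎

## Appendix D. Proof for Theorem 3

By Theorem 2, the procedure has $q_n\to\zeta\|a\|+\kappa\Gamma_\lambda(a)$. This proves the second claim. For the first, fix $0<b<\mathscr E(\kappa)$.

**Step 1: a least favorable direction.** Every square-integrable $a$ with $\mathbb E[a^\top J]=-e^\top$ satisfies
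$$\zeta\|a\|+\kappa\bar\Gamma(a)\ge\mathscr E(\kappa). \tag{14}$$
To see this, take the sequence in Lemma 2 and restore the normalization by adding vanishing multiples of $d_\theta$ fixed instruments. By sublinearity, this raises $\Gamma$ by at most $o(1)$.

We claim that there are $h\in\mathbb R^{d_\theta}$, $r\in\mathcal R$ and a function $\psi(V)$ with
$$e^\top h=-b,\qquad\|\psi\|<\zeta,\qquad Jh+\Sigma\psi=\kappa r . \tag{15}$$
Otherwise the open convex set $\{\kappa r-\Sigma\psi:r\in\mathcal R,\ \|\psi\|<\zeta\}$ in $L^2$ misses the affine set $\{Jh:e^\top h=-b\}$. Separation then gives $a\ne0$ with
$$0<\zeta\|a\|+\kappa\bar\Gamma(a)\le\mathbb E[a^\top J]h\qquad\text{whenever }e^\top h=-b.$$
So $\mathbb E[a^\top J]$ is a positive multiple of $-e^\top$. After rescaling $a$, the right side equals $b$, which contradicts (14).

The function $r$ is a finite convex combination of functions from Lemma 1. Let $\Delta_n$ be the same combination of the measures $\Delta_{\sigma_n}$. Put $\theta_n=\theta_0+h/\sqrt n$, and let $r_n$ be the same combination of the functions $r_{\sigma_n,\theta_n}$. Then $r_n$ is uniformly bounded and $r_n\to-r$ in $L^2$. Also $\Delta_n\ge-(1-\eta_0)H_{\sigma_n}$ for some $\eta_0>0$.

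**Step 2: an exact alternative.** Define
$$\rho_n=\rho(W,Z;\theta_n),\qquad\tilde\rho_n=\rho1\{|\rho|\le n^{1/8}\}-\mathbb E[\rho1\{|\rho|\le n^{1/8}\}\mid V].$$
Let $j(V)^2=\mathbb E[\sup_\theta|\partial_\theta\rho|^2\mid V]$, with the supremum over a neighborhood of $\theta_0$, and let $\mathcal V_n=\{j\le n^{1/4}\}$. Since $\mathbb Ej^4<\infty$, we have $P(\mathcal V_n^c)=o(1/n)$. The function $j$ is bounded on bounded sets, by Assumption 2(ii) if $V=(Z,C)$ and by Assumption 1(ii) if $V=C$. So $\Delta_n$ and $r_n$ vanish outside $\mathcal V_n$ for large $n$.

On $\mathcal V_n$, the matrix $\Sigma_n=\mathbb E[\rho_n\tilde\rho_n^\top\mid V]$ differs from $\Sigma$ by $O(n^{-1/4})$ uniformly. We can therefore define
$$\psi_n=-1_{\mathcal V_n}\Sigma_n^{-1}\sqrt n\,\{\mathbb E[\rho_n\mid V]+\sigma_nr_n\}.$$
Then $|\psi_n|\le K(1+j)$, and $\psi_n\to\psi$ in $L^2$ by (15). Put
$$H_n=\frac{1_{\mathcal V_n}\,(1+n^{-1/2}\psi_n^\top\tilde\rho_n)\,H_{\sigma_n}+\Delta_n}{P(\mathcal V_n)} .$$
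The term $n^{-1/2}\psi_n^\top\tilde\rho_n$ has conditional mean zero and is uniformly $O(n^{-1/8})$. Hence $H_n$ is a probability law for large $n$. For bounded $a$,
$$P(\mathcal V_n)\int a^\top\rho_n\,dH_n=\mathbb E\big[1_{\mathcal V_n}a^\top\{\mathbb E[\rho_n\mid V]+n^{-1/2}\Sigma_n\psi_n+\sigma_nr_n\}\big]=0 .$$
So $H_n$ satisfies (1) exactly at $\theta_n$.

The measure $\Delta_n$ does not affect the law of $W$ or of $(Z,U)$. It changes expectations of bounded Lipschitz functions of $(W,Z)$ by $O(\sigma_n)$. The sequence $H_n$ is therefore local to $P$.

**Step 3: testing.** By Lemma 1(i), deleting $\Delta_n$ from $H_n$ leaves the law of both samples unchanged. The data are thus a function of $n+n_v$ complete observations, drawn either from $H_{\sigma_n}$ or from its tilt.

Under $H_{\sigma_n}$, all these observations lie in $\mathcal V_n$ with probability tending to one, and $P(\mathcal V_n)^{n+n_v}\to1$. The scores $\psi_n^\top\tilde\rho_n$ have mean zero, are uniformly $o(\sqrt n)$, and converge in $L^2$ to $\psi^\top\rho$. Since $n_v/n\to0$, the log likelihood ratio converges in law to $N(-\|\psi\|^2/2,\|\psi\|^2)$.

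For a valid $\hat L$, the event $\{\hat L>e^\top\theta_n\}$ has probability at most $\alpha+o(1)$ under $H_n$. By the Neyman–Pearson lemma,
$$\limsup_n\mathbb P_{H_{\sigma_n}}\big(\sqrt n(e^\top\theta_0-\hat L)<b\big)\le\Phi\big(\|\psi\|-\Phi^{-1}(1-\alpha)\big)<\gamma .$$
Hence $q_n(\hat L)\ge b$ for large $n$. Let $b\uparrow\mathscr E(\kappa)$. ∎

## Appendix E. Proof for Theorem 4

The normalization is $\mathbb Ea=0$ and $\operatorname{Cov}(a,Z)=1$, and $\|a\|=s_\varepsilon\|a\|_2$.

**Part (i).** The function $\Lambda$ is convex and vanishes at both endpoints. So $\Lambda\le\Lambda_t\le\min(0,\Lambda+tI)$, and $\Lambda_t$ increases with $t$. It follows that $a_t(Z)$ has mean zero and decreases in convex order from $a_0=Z-\mu$. In particular, $\|a_t\|_2$ is nonincreasing and the fourth moments of $a_t$ are bounded.

For fixed $u$, $\Lambda_t(u)$ is concave in $t$, and the bounds above make it continuous at $t=0$. It is therefore continuous in $t$. Pointwise convergence of convex functions implies convergence of their slopes almost everywhere, so $\|a_t\|_2$ is continuous. The equation for $t$ thus has a unique positive root.

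Let $a$ have mean zero, and be Lipschitz or bounded and monotone. Since $\mathbb E[(Z-\mu-a_t)1\{Z>z\}]=(\Lambda_t-\Lambda)(F(z))$, Fubini's theorem gives
$$\operatorname{Cov}(a,Z)=\mathbb E[aa_t]+\int(\Lambda_t-\Lambda)(F(z))\,da(z). \tag{16}$$
The integrand lies between $0$ and $tk(z)f(z)$. For $a\in\mathcal A_e$, (3) and the equation for $t$ then give
$$1\le\|a\|_2\|a_t\|_2+t\Gamma(a)=\frac t\kappa\{\zeta\|a\|+\kappa\Gamma(a)\}.$$
Hence $\mathscr E(\kappa)\ge\kappa/t$.

A convex minorant is locally affine wherever it lies strictly below a continuous function. So the measure $da_t$ is carried by the set on which the integrand in (16) equals $tkf$. Make $a_t$ constant outside a compact interval, then mollify and center it. Let the interval exhaust the interior of the support, with the bandwidth shrinking fast enough. By continuity of $kf$, this gives nondecreasing $a_j\in\mathcal A$ with $a_j\to a_t$ in $L^2$ and
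$$\operatorname{Cov}(a_j,Z)=\|a_j\|_2\|a_t\|_2+t\Gamma(a_j)+o(1).$$
The limit of the left side is at least $\|a_t\|_2^2>0$. Normalizing $a_j$ proves $\mathscr E(\kappa)=\kappa/t$.

**Part (ii).** Fubini's theorem gives $\operatorname{Cov}(a,Z)=\mathbb E[\tau a']$. By (3), every $a\in\mathcal A_e$ has $\Gamma(a)\ge\inf k/\tau$. Letting $a'\ge0$ concentrate at $z$ gives $\Gamma(a)\to k(z)/\tau(z)$.

**Part (iii).** Any increasing, continuously differentiable instrument with bounded derivative can be approximated in $\mathcal A$ by truncation, with convergence of the criterion. The instrument $(z-\mu)/\operatorname{Var}Z$ gives (4). If $k/\tau$ is constant, this instrument minimizes both terms of (2), by the Cauchy–Schwarz inequality and part (ii).

Conversely, suppose it is optimal. Perturb it by $\epsilon v$, where $v'$ is continuous with compact support, $\mathbb Ev=0$ and $\mathbb E[\tau v']=0$. The normalization is preserved and the norm changes by $O(\epsilon^2)$. For small $\epsilon$ of either sign, $\Gamma$ changes by $\epsilon\mathbb E[kv']$. Thus $\mathbb E[kv']=0$ whenever $\mathbb E[\tau v']=0$, so $k$ is proportional to $\tau$.

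Finally, a constant $\tau$ implies $f'/f=-(z-\mu)/\tau$, and $\tau f$ vanishes at the ends of the support. So $Z$ is Gaussian. Conversely, a Gaussian law has constant $\tau$. ∎

## Appendix F. Proof for Proposition 1

Suppose $(\beta,\phi)$ is compatible with the two observable laws. Glue a law that rationalizes it to the true law along $(Y,C,\hat Z)$, and call its latent variable $Z'$. Then $\hat Z-Z'\overset d=\hat Z-Z$, so $Z-Z'$ is sub-Gaussian. With $\varepsilon$ denoting the true regression error,
$$(\beta-\beta_0)^\top Z'+(\phi-\phi_0)^\top C=\mathbb E[\varepsilon+\beta_0^\top(Z-Z')\mid Z',C].$$
The right side is sub-Gaussian by Jensen's inequality. Since $C$ is bounded and $Z'\overset d=Z$, the variable $(\beta-\beta_0)^\top Z$ is sub-Gaussian. Hence $\beta=\beta_0$. ∎
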